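# Order optimal asymptotical regularization with convex constraints for solutions of finite or infinite penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong, Wang and Tong proved the rate $O(\delta^{\nu/2})$ for an inexact Newton method whose inner scheme is an evolution equation with a strongly convex, possibly non-smooth penalty. They assume a solution of finite penalty, a tangential cone constant $\eta<1/3$, and Hölder stability of exponent $\nu\le2$ in the Bregman distance. We show that these hypotheses force Lipschitz stability and give the rate $O(\delta)$, even for $\eta<1$. We then prove a rate theorem for the same algorithm which applies to ill-posed problems and allows the solution to have infinite penalty. It needs a closeness condition on the initial guess, and either the cone condition with $\eta<1/3$ or a Hölder continuous derivative together with sufficient conditional stability. The error is then at most a constant times the minimax error on a smoothness class containing the solution. For penalties equivalent to a power of a norm, we characterize the Hölder rates in interpolation norms under an embedding condition. For total variation with box constraints and $a$-times smoothing operators satisfying the cone condition, we obtain the optimal $L^2$ rate $\delta^{s/(2a+s)}$. This holds for solutions of $L^1$-smoothness $0<s\le1$ that lie strictly inside the box and close to a constant initial guess.

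**Keywords:** nonlinear inverse problems, asymptotical regularization, non-smooth constraints, oversmoothing, conditional stability, convergence rate

## 1. Introduction

Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be a nonlinear map between real Hilbert spaces. We seek a solution $x^\dagger$ of
$$F(x)=y \tag{1.1}$$
from data $y^\delta$ with
$$\|y-y^\delta\|\le\delta, \tag{1.2}$$
where $\delta>0$ is known.

Asymptotical regularization [18] approximates $x^\dagger$ by the state of an evolution equation at a suitable time. Sparsity or jumps can be promoted by building a convex penalty $\Theta$ into the method. Zhong, Wang and Tong [21] linearize (1.1) at the current iterate $x_n$ and solve
$$\frac{d\xi}{dt}=F'(x_n)^*\big(y^\delta-F(x_n)-F'(x_n)(x(t)-x_n)\big),\qquad x(t)=\nabla\Theta^*(\xi(t)), \tag{1.3}$$
until the linearized residual has dropped by a factor $\gamma$. The outer iteration is stopped by the discrepancy principle. Convergence of discrete methods of this kind is proved in [9, 14].

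Theorem 4.2 of [21] gives the rate $O(\delta^{\nu/2})$. It assumes that $x^\dagger$ is close to the initial guess in the Bregman distance, that the tangential cone condition holds with $\eta<\gamma<1-2\eta$, and that
$$D_{\bar\xi}\Theta(x,\bar x)\le R_F\|F(x)-F(\bar x)\|^\nu,\qquad\bar\xi\in\partial\Theta(\bar x), \tag{1.4}$$
on a sublevel set of $\Theta$. Bregman stability on a ball is used in [5, 20], where a Lipschitz derivative replaces the cone condition. Rates under source conditions are known for the dual gradient flow for linear problems [13] and for Landweber-type methods [10]. All these results require $\Theta(x^\dagger)<\infty$. With a total variation (TV) penalty, this excludes many textures and inclusions with fractal boundary.

The oversmoothing case $\Theta(x^\dagger)=\infty$ has been studied for global minimizers of Tikhonov functionals, in Hilbert scales [16, 7] and in Banach spaces [4, 15]. The work of Miller and Hohage [15] includes TV and is the closest to ours. For iterative methods, the results known to us concern quadratic penalties in Hilbert scales [17, 11, 8]. They rest on spectral theory, which is unavailable for (1.3) with a general $\Theta$.

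We leave the algorithm of [21] unchanged and prove the following.

1. Theorem 4.1 bounds the error by a modulus of conditional stability, and by a constant multiple of a minimax error. The penalty is any strongly convex functional, and $\Theta(x^\dagger)=\infty$ is allowed. The theorem holds for $\gamma+2\eta<1$ under a smallness condition on the modulus, and the cone condition may then be replaced by Hölder continuity of $F'$. It holds for every cone constant $\eta<1$ if $x^\dagger$ is close to the initial guess as in [21], or if $\Theta$ confines the iterates to the ball where the cone condition holds.
2. Under the hypotheses of [21, theorem 4.2], relaxed to $\eta<\gamma<1$, the rate is $O(\delta)$ for every $\nu>0$ (theorem 4.3). The reason is that (1.4) and the cone condition force Lipschitz stability.
3. For norm-like penalties, under an embedding condition and a closeness condition, a Hölder rate in an interpolation norm holds if and only if $x^\dagger-x_0$ lies in the corresponding interpolation space (theorem 4.5).

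The proof compares each Newton step with an auxiliary element adapted to the current residual. Such elements are standard in oversmoothing Tikhonov regularization [7, 15]. For an iterative method there is a further difficulty. The Bregman distance to $x^\dagger$, which usually keeps the iterates near $x^\dagger$, is now infinite. We bound the penalty along the whole trajectory and use conditional stability to confine it.

Section 2 collects tools. In section 3 we show that the method is well defined and estimate the penalty of its output. Section 4 contains the rates. Section 5 treats TV regularization, a coefficient identification problem and autoconvolution.

## 2. Tools from convex analysis and interpolation

We write $B_r(x)$ for closed balls. Let $\Theta:\mathcal X\to(-\infty,\infty]$ be proper and lower semi-continuous, with effective domain $\mathcal D(\Theta)$. Suppose it is strongly convex with constant $c_0>0$, that is, $\Theta-c_0\|\cdot\|^2$ is convex. For $\xi\in\partial\Theta(x)$ the Bregman distance satisfies
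$$D_\xi\Theta(z,x):=\Theta(z)-\Theta(x)-\langle\xi,z-x\rangle\ge c_0\|z-x\|^2. \tag{2.1}$$
The conjugate $\Theta^*$ is Fréchet differentiable on $\mathcal X$, and $\nabla\Theta^*$ is monotone and Lipschitz with constant $1/(2c_0)$; see [19, corollary 3.5.11]. We have $x=\nabla\Theta^*(\xi)$ if and only if $\xi\in\partial\Theta(x)$, and then
$$D_\xi\Theta(z,x)=\Theta(z)+\Theta^*(\xi)-\langle\xi,z\rangle. \tag{2.2}$$

Let $P_\lambda w$ be the minimizer of $\frac12\|\cdot-w\|^2+\lambda\Theta$. Then $(w-P_\lambda w)/\lambda\in\partial\Theta(P_\lambda w)$ and $\Theta(P_\lambda w)\le\Theta(w)$. As $\lambda\downarrow0$, $P_\lambda w$ converges to the metric projection of $w$ onto $\overline{\mathcal D(\Theta)}$; see [3, chapter II].

For Banach spaces $\mathcal X_+\hookrightarrow\mathcal X_-$, the $K$-functional is
$$K(t,h)=\inf_{g\in\mathcal X_+}\big(\|h-g\|_-+t\|g\|_+\big),\qquad t>0.$$
It is a norm in $h$. It is concave and nondecreasing in $t$, and $K(t,h)/t$ is nonincreasing. For $0<\theta<1$ and $1\le q\le\infty$, the space $\mathcal X_{\theta,q}$ has the norm
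$$\|h\|_{\theta,q}=\|t^{-\theta}K(t,h)\|_{L^q(dt/t)},$$
and it embeds into $\mathcal X_{\theta,\infty}$. If $\mathcal X_+\hookrightarrow\mathcal X\hookrightarrow\mathcal X_-$ and $\|h\|\le C\|h\|_-^{1-\theta}\|h\|_+^\theta$ on $\mathcal X_+$, then $\mathcal X_{\theta,1}\hookrightarrow\mathcal X$. For these facts see [2, chapter 3].

## 3. Well-definedness of the asymptotical method

The following two assumptions hold throughout sections 3 and 4.

**Assumption 3.1.** The functional $\Theta$ is as in section 2. The initial pair is $\xi_0\in\mathcal X$, $x_0=\nabla\Theta^*(\xi_0)$.

We put $\Theta_0(x):=D_{\xi_0}\Theta(x,x_0)\in[0,\infty]$. This functional is convex and vanishes at $x_0$.

**Assumption 3.2.**

(a) For some $\rho>0$ we have $B:=B_{2\rho}(x_0)\subset\mathcal D(F)$, and $x^\dagger\in B_\rho(x_0)$ solves (1.1).

(b) $F$ is Fréchet differentiable with $\|F'(x)\|\le L$ on $B$.

(c) There are $0\le\eta<1$, $H\ge0$ and $\alpha>0$ such that, with $N(x):=H\|x-x^\dagger\|^{1+\alpha}$,
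$$\|F(x)-F(\bar x)-F'(\bar x)(x-\bar x)\|\le\eta\|F(x)-F(\bar x)\|+N(x)+N(\bar x),\qquad x,\bar x\in B. \tag{3.1}$$

For $H=0$, (3.1) is the tangential cone condition of [6]. If $\|F'(x)-F'(\bar x)\|\le H\|x-\bar x\|^\alpha$ on $B$ with $\alpha\le1$, then (3.1) holds with $\eta=0$. We do not assume $x^\dagger\in\mathcal D(\Theta)$.

Let $A:=F'(x^\dagger)$. Taking $\bar x=x^\dagger$ in (3.1) gives
$$(1-\eta)\|F(x)-y\|-N(x)\le\|A(x-x^\dagger)\|\le(1+\eta)\|F(x)-y\|+N(x),\qquad x\in B. \tag{3.2}$$

### 3.1. Asymptotical method in noisy case

The parameters always satisfy
$$\eta<\gamma<1,\qquad\tau>\frac{1+\eta}{\gamma-\eta}. \tag{3.3}$$
We write $r(x)=\|F(x)-y^\delta\|$ and suppress the dependence of the iterates on the data.

**Algorithm 1** ([21]). Set $T_0=0$ and $\xi(0)=\xi_0$. For $n=0,1,\dots$, let $x_n=x(T_n)$ and $r_n=r(x_n)$, and proceed as follows.

1. If $r_n\le\tau\delta$, set $n_\delta=n$ and return $x^\delta:=x_n$.
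2. Otherwise put $S_n(z)=y^\delta-F(x_n)-F'(x_n)(z-x_n)$ and continue $\xi$ for $t\ge T_n$ by
$$\xi'(t)=F'(x_n)^*s_n(t),\qquad s_n(t)=S_n(x(t)),\qquad x(t)=\nabla\Theta^*(\xi(t)). \tag{3.4}$$
3. Let $T_{n+1}$ be the first time at which $\|s_n(t)\|=\gamma r_n$, and $T_{n+1}=\infty$ if there is none.

We call the algorithm *well defined* if all $T_n$ that occur are finite, all $x_n$ lie in $B$, and it stops.

The vector $S_m(x)-(y^\delta-F(x))$ is the remainder in (3.1) with $\bar x=x_m$. Hence, for $x,x_m\in B$,
$$\big|\,\|S_m(x)\|-r(x)\big|\le\eta\big(r(x)+r_m\big)+N(x)+N(x_m). \tag{3.5}$$

**Lemma 3.3.** *Let $x_n\in B$ and $r_n>\tau\delta$. Then (3.4) has a unique solution $\xi\in C^1([T_n,\infty);\mathcal X)$, the path $x(t)$ is continuous, and*
$$\|s_n(t)\|\le r_n,\qquad T_{n+1}-T_n\ge2c_0(1-\gamma)/L^2.$$

**Proof.** The right-hand side of (3.4) is globally Lipschitz in $\xi$, which gives existence and uniqueness. The function $v(t)=\int_{T_n}^ts_n$ solves
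$$v'=G(v):=S_n\big(\nabla\Theta^*(\xi(T_n)+F'(x_n)^*v)\big),$$
and $-G$ is monotone. Thus $\|v(t+h)-v(t)\|$ is nonincreasing in $t$ for each $h>0$. Dividing by $h$ and letting $h\to0$ gives $\|s_n(t)\|\le\|s_n(T_n)\|=r_n$. It follows that $\|s_n(t)-s_n(T_n)\|\le L^2r_n(t-T_n)/(2c_0)$, which gives the last claim. □

The next estimate uses the Bregman argument of [12] and [21, (4.2)–(4.3)]. Here the comparison element need not solve (1.1), and the bound is proportional to its penalty. We write $s(t)=s_m(t)$ on $[T_m,T_{m+1})$.

**Proposition 3.4.** *Suppose $x_0,\dots,x_n\in B$ have been generated and $r_m>\tau\delta$ for $m\le n$. Let $z\in\mathcal D(\Theta)$ satisfy $\|S_m(z)\|\le\gamma'r_m$ for $m\le n$, where $0\le\gamma'<\gamma$. Then $T_{n+1}<\infty$, and for $T\in[T_n,T_{n+1}]$,*
$$D_{\xi(T)}\Theta(z,x(T))+\Big(1-\frac{\gamma'}\gamma\Big)\int_0^T\|s(t)\|^2dt\le\Theta_0(z). \tag{3.6}$$
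*If moreover $\|S_m(x(T))\|\le3r_m$ for all $m\le n$, then*
$$\Theta_0(x(T))\le\frac4{\gamma-\gamma'}\,\Theta_0(z). \tag{3.7}$$

**Proof.** Fix $w\in\mathcal D(\Theta)$. By (2.2), on $(T_m,T_{m+1})$ we have
$$\frac d{dt}D_{\xi(t)}\Theta(w,x(t))=\langle\xi'(t),x(t)-w\rangle=\langle s(t),S_m(w)\rangle-\|s(t)\|^2. \tag{3.8}$$
On this interval $r_m\le\|s(t)\|/\gamma$. Taking $w=z$ and integrating gives (3.6) for every finite $T\in[T_n,T_{n+1}]$. The integral is at least $\gamma^2r_n^2(T-T_n)$, so $T_{n+1}<\infty$.

Now take $w=x(T)$ in (3.8). The Bregman distance vanishes at $t=T$, so
$$\Theta_0(x(T))\le\Big(1+\frac3\gamma\Big)\int_0^T\|s(t)\|^2dt.$$
Together with (3.6), this proves (3.7). □

### 3.2. Stability results

We measure the smoothness of $x^\dagger$ by the penalty needed to approximate it in the data space.

**Definition 3.5.** A nonincreasing function $M:(0,\infty)\to[0,\infty)$ is a *profile* of $x^\dagger$ if for every $\varepsilon>0$ there is $z_\varepsilon\in B$ with
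$$\|A(z_\varepsilon-x^\dagger)\|\le\varepsilon,\qquad\Theta_0(z_\varepsilon)\le M(\varepsilon).$$
The associated *modulus of conditional stability* is
$$E(\varepsilon):=\sup\big\{\|x-x^\dagger\|:\ x\in B,\ \|A(x-x^\dagger)\|\le2\varepsilon,\ \Theta_0(x)\le2M(\varepsilon)\big\}. \tag{3.9}$$

Every $x^\dagger\in\overline{\mathcal D(\Theta)}$ has a profile. If $\Theta(x^\dagger)<\infty$, any constant $M\ge\Theta_0(x^\dagger)$ is one. Convexity allows us to change the constants in (3.9).

**Lemma 3.6.** *Let $\lambda\ge1$ and $x\in B$. If $\|A(x-x^\dagger)\|\le\lambda\varepsilon$ and $\Theta_0(x)\le\lambda M(\varepsilon)$, then $\|x-x^\dagger\|\le2\lambda E(\varepsilon)$.*

**Proof.** Both $z_\varepsilon$ and $w=(1-1/\lambda)z_\varepsilon+x/\lambda$ are admissible in (3.9), and $x-x^\dagger=\lambda(w-x^\dagger)-(\lambda-1)(z_\varepsilon-x^\dagger)$. □

Define
$$\varrho(\varepsilon):=\min\{\rho,(\varepsilon/H)^{1/(1+\alpha)}\},$$
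with $\varrho\equiv\rho$ if $H=0$. Then $\|x-x^\dagger\|\le\varrho(\varepsilon)$ implies $x\in B$ and $N(x)\le\varepsilon$. The function $\varrho$ is nondecreasing, and $\varrho(\varepsilon/\tau)\ge\varrho(\varepsilon)/\tau$.

**Theorem 3.7.** *There are constants $\kappa,c\in(0,1)$ and $C_0\ge1$, depending only on $\eta,\gamma,\tau$, with the following property. Let $M$ be a profile of $x^\dagger$, and assume one of these conditions:*

*(I) $\gamma+2\eta<1$, and for some positive $\bar\varepsilon\ge\|A(x_0-x^\dagger)\|$,*
$$E(\varepsilon)\le c\,\varrho(\varepsilon),\qquad0<\varepsilon\le\bar\varepsilon. \tag{3.10}$$

*(II) $H=0$, and either $\Theta_0(x^\dagger)\le c_0\rho^2$ or $\mathcal D(\Theta)\subset B$.*

*Then algorithm 1 is well defined for every $\delta>0$ and all data with (1.2), and*
$$\Theta_0(x^\delta)\le C_0M(\kappa\delta),\qquad\|A(x^\delta-x^\dagger)\|+N(x^\delta)\le C_0\delta. \tag{3.11}$$
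*In case (I) the residuals $r_n$ decrease geometrically.*

**Proof.** In each case any sufficiently small $\kappa$ will do, so a common value can be chosen.

*Case (I).* Here $\eta<1/3$. Choose $\kappa>0$ such that
$$\gamma':=\eta+\frac{1+\eta}\tau+6\kappa<\gamma,\qquad\chi:=\frac{\gamma+\eta+2\kappa}{1-\eta}<1.$$
These inequalities imply $6\kappa<1-1/\tau$ and $2\kappa<1-3\eta$. Put
$$\lambda=\max\Big\{\frac4{\gamma-\gamma'},\frac5\kappa\Big\},\qquad c=\frac1{4\lambda\tau}<\frac13.$$

*Step 1: the initial guess.* Let $e=\|A(x_0-x^\dagger)\|$. For every positive $\varepsilon\in[e,\bar\varepsilon]$ the point $x_0$ is admissible in (3.9), so (3.10) gives $N(x_0)\le c\varepsilon$. Hence $N(x_0)\le e/3$, and (3.2) yields
$$e/2\le\|F(x_0)-y\|\le2e.$$
If $r_0\le\tau\delta$, then $x^\delta=x_0$ and $e\le2(\tau+1)\delta$, so (3.11) holds.

Suppose $r_0>\tau\delta$. Then $e\le4r_0\le\lambda\kappa r_0$. Also $(1-1/\tau)r_0\le2e$, so $\kappa r_0\le\bar\varepsilon$. By lemma 3.6 and (3.10),
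$$\|x_0-x^\dagger\|\le2\lambda E(\kappa r_0)\le\tfrac12\varrho(\kappa r_0).$$

*Step 2: the inner scheme stops.* Assume inductively that
$$r_0\ge\dots\ge r_n>\tau\delta,\qquad\|x_m-x^\dagger\|\le\tfrac12\varrho(\kappa r_m)\quad(m\le n). \tag{3.12}$$
In particular $N(x_m)\le\kappa r_m$. Let $z=z_{\kappa r_n}$. By (3.10), $\|z-x^\dagger\|\le\varrho(\kappa r_n)$, so $N(z)\le\kappa r_n$. By (3.2), $\|F(z)-y\|\le3\kappa r_n$, and thus $r(z)\le(1/\tau+3\kappa)r_n$. Now (3.5) gives
$$\|S_m(z)\|\le\big((1+\eta)(1/\tau+3\kappa)+\eta+2\kappa\big)r_m\le\gamma'r_m,\qquad m\le n.$$
Proposition 3.4 shows that $T_{n+1}<\infty$.

*Step 3: the trajectory is confined.* Let $T\in[T_n,T_{n+1}]$ be any time with $\|x(T)-x^\dagger\|\le\varrho(\kappa r_n)$. By (3.5) and lemma 3.3,
$$(1-\eta)\,r(x(T))\le(1+\eta+2\kappa)r_n\le2(1-\eta)r_n.$$
So $r(x(T))\le2r_n$. Applying (3.5) for each $m\le n$, and then (3.2), we obtain
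$$\|S_m(x(T))\|\le(2+3\eta+2\kappa)r_m\le3r_m,$$
$$\|A(x(T)-x^\dagger)\|\le(1+\eta)(2r_n+\delta)+\kappa r_n\le5r_n.$$
With (3.7), this gives
$$\Theta_0(x(T))\le\lambda M(\kappa r_n),\qquad\|A(x(T)-x^\dagger)\|\le\lambda\kappa r_n. \tag{3.13}$$
Lemma 3.6 and (3.10) now improve the assumed bound to
$$\|x(T)-x^\dagger\|\le2\lambda E(\kappa r_n)\le\frac{\varrho(\kappa r_n)}{2\tau}. \tag{3.14}$$
The assumed bound holds at $T=T_n$, and $x(\cdot)$ is continuous. By the intermediate value theorem, (3.14), and hence (3.13), holds on all of $[T_n,T_{n+1}]$.

*Step 4: the induction closes.* Since $\|S_n(x_{n+1})\|=\gamma r_n$, (3.5) gives
$$\frac{r_n}\tau\le\frac{\gamma-\eta-2\kappa}{1+\eta}\,r_n\le r_{n+1}\le\chi r_n.$$
The lower bound and (3.14) show that $\|x_{n+1}-x^\dagger\|\le\frac12\varrho(\kappa r_{n+1})$. So (3.12) persists until the algorithm stops, and it does stop because $\chi<1$.

For $n=n_\delta-1$ we have $\delta<r_n\le\tau^2\delta$. Thus (3.11) follows from (3.13), (3.14) and the monotonicity of $M$.

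*Case (II).* Choose $\kappa$ such that
$$\gamma':=\eta+\frac{1+\eta}\tau\Big(1+\frac\kappa{1-\eta}\Big)<\gamma.$$
Suppose $x_m\in B$ and $r_m>\tau\delta$ for $m\le n$. By (3.2) and (3.5), every $z\in B$ with $\|A(z-x^\dagger)\|\le\kappa\delta$ satisfies $\|S_m(z)\|\le\gamma'r_m$ for $m\le n$. Proposition 3.4 with $z=z_{\kappa\delta}$ gives
$$\gamma(\gamma-\gamma')\tau^2\delta^2\,T_{n+1}\le M(\kappa\delta). \tag{3.15}$$
If $\mathcal D(\Theta)\subset B$, then $x_{n+1}\in B$. If $\Theta_0(x^\dagger)\le c_0\rho^2$, then (3.6) with $z=x^\dagger$ and (2.1) give $\|x_{n+1}-x^\dagger\|\le\rho$, so again $x_{n+1}\in B$. By (3.15) and the lower bound on $T_{n+1}-T_n$ in lemma 3.3, the algorithm stops.

For $m<n_\delta$ we have $r(x^\delta)<r_m$, so $\|S_m(x^\delta)\|\le(1+2\eta)r_m$ by (3.5). Now (3.7) gives the first bound in (3.11), which is trivial if $n_\delta=0$. The second bound follows from (3.2). □

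**Remark 3.8.** Adding the indicator function of $B$ to $\Theta$ enforces $\mathcal D(\Theta)\subset B$ and changes neither $M$ nor $E$. For the penalty so modified, case (II) covers solutions of infinite penalty for every cone constant $\eta<1$.

## 4. Convergence rate of the asymptotical method

### 4.1. Order optimality

The minimax error on a set $\mathcal C\subset B$ is
$$\operatorname{err}(\delta,\mathcal C):=\inf_{\mathcal R}\ \sup\big\{\|\mathcal R(\tilde y)-x\|:\ x\in\mathcal C,\ \|F(x)-\tilde y\|\le\delta\big\},$$
where $\mathcal R$ ranges over all maps $\mathcal Y\to\mathcal X$. The elements that share the profile of $x^\dagger$ up to a factor two form the class
$$\mathcal C_M:=\big\{x\in B:\ \forall\varepsilon>0\ \exists z\in B\text{ with }\|A(z-x)\|\le2\varepsilon,\ \Theta_0(z)\le2M(\varepsilon)\big\}.$$

**Theorem 4.1.** *Let assumptions 3.1 and 3.2 and (3.3) hold. Let $M$ be a profile of $x^\dagger$, and assume (I) or (II) of theorem 3.7. Then, for every $\delta>0$ and all data with (1.2),*
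$$\|x^\delta-x^\dagger\|\le C\,E(\kappa\delta)\qquad\text{and}\qquad\|x^\delta-x^\dagger\|\le C\operatorname{err}(\delta,\mathcal C_M),$$
*where $C$ and $\kappa$ depend only on $\eta,\gamma,\tau$. If $M\ge\Theta_0(x^\dagger)$ is a constant, $\mathcal C_M$ may be replaced by $\{x\in B:\Theta_0(x)\le2M\}$.*

**Proof.** The first bound follows from (3.11) and lemma 3.6 with $\varepsilon=\kappa\delta$ and $\lambda=C_0/\kappa$.

For the second, put
$$\lambda=\frac{C_0}{\kappa(1-\eta)},\qquad w=x^\dagger+\frac{x^\delta-x^\dagger}\lambda\in B. \tag{4.1}$$
By (3.11), $\|A(w-x^\dagger)\|+N(w)\le\kappa(1-\eta)\delta$. Hence $\|F(w)-y\|\le\delta$ by (3.2).

We claim that $w\in\mathcal C_M$. If $\varepsilon\ge\kappa\delta$, then $\|A(z_\varepsilon-w)\|\le2\varepsilon$, and we take $z=z_\varepsilon$. If $\varepsilon<\kappa\delta$, we take $z=(1-1/\lambda)z_\varepsilon+x^\delta/\lambda$. Then
$$\|A(z-w)\|\le\|A(z_\varepsilon-x^\dagger)\|\le\varepsilon,\qquad\Theta_0(z)\le M(\varepsilon)+M(\kappa\delta)\le2M(\varepsilon).$$
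This proves the claim. For constant $M\ge\Theta_0(x^\dagger)$, convexity gives $\Theta_0(w)\le2M$ directly.

Thus $x^\dagger$ and $w$ both lie in the class, and $y$ is an admissible datum for both. Every map $\mathcal R$ therefore has worst-case error at least $\|w-x^\dagger\|/2=\|x^\delta-x^\dagger\|/(2\lambda)$. □

For finite penalty we obtain a Hölder rate from stability in norm, at the single point $x^\dagger$ and on a sublevel set only. No smallness of $\Theta_0(x^\dagger)$ is required.

**Corollary 4.2.** *Let $\gamma+2\eta<1$ and $\Theta_0(x^\dagger)\le M<\infty$. Suppose that*
$$\|x-x^\dagger\|\le R\|F(x)-y\|^\mu\qquad\text{for all }x\in B\text{ with }\Theta_0(x)\le2M, \tag{4.2}$$
*where $\mu>0$ if $H=0$, and $\mu>1/(1+\alpha)$ if $H>0$. There is $\bar\varepsilon>0$, depending only on $R,\mu,\rho,H,\alpha,\eta,\gamma,\tau$, with the following property. If $\|A(x_0-x^\dagger)\|\le\bar\varepsilon$, then algorithm 1 is well defined and $\|x^\delta-x^\dagger\|\le CR\delta^\mu$.*

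**Proof.** Choose $\bar\varepsilon$ such that $R(5\varepsilon)^\mu<c\varrho(\varepsilon)$ on $(0,\bar\varepsilon]$. The set in (3.9) is convex and contains $x^\dagger$. If (3.10) failed at some $\varepsilon$, this set would contain a point $x$ with $\|x-x^\dagger\|=c\varrho(\varepsilon)$. By (3.2), $\|F(x)-y\|\le3\varepsilon/(1-\eta)\le5\varepsilon$, which contradicts (4.2). So (I) holds. The rate follows by applying (4.2) to the point $w$ in (4.1). □

### 4.2. Hölder type conditional stability in the Bregman distance

The hypotheses of [21, theorem 4.2] imply those of the next theorem, since the level used there exceeds $\Theta(x^\dagger)$.

**Theorem 4.3.** *Let assumptions 3.1 and 3.2 and (3.3) hold with $H=0$ and $\Theta_0(x^\dagger)\le c_0\rho^2$. Let $M_0>\Theta(x^\dagger)$ and $\nu>0$, and suppose that (1.4) holds for all $x,\bar x\in U:=\{x\in B:\Theta(x)\le M_0\}$. Then $A$ is bounded below on the closed linear span $V$ of $\mathcal D(\Theta)-x^\dagger$, and there is $C$ such that*
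$$\|x-x^\dagger\|\le C\|F(x)-y\|,\qquad x\in B\cap\mathcal D(\Theta). \tag{4.3}$$
*Algorithm 1 is well defined, and $\|x^\delta-x^\dagger\|\le C(\tau+1)\delta$.*

**Proof.** Note that $F$ is $L$-Lipschitz on $B$ and that $U$ is closed.

*Step 1: $U$ contains all points of $\mathcal D(\Theta)$ near $x^\dagger$.* Let $\bar x=P_\lambda x^\dagger$ and $\bar\xi=(x^\dagger-\bar x)/\lambda$. As $\lambda\to0$ we have $\bar x\to x^\dagger$, and $\bar x\in U$ for small $\lambda$. Passing to the limit in (2.1) and (1.4) gives
$$c_0\|x-x^\dagger\|^2\le R_F\|F(x)-y\|^\nu,\qquad x\in U. \tag{4.4}$$
Now fix $\lambda$ such that $\bar x\in U$ and $R_FL^\nu\|x^\dagger-\bar x\|^\nu<M_0-\Theta(x^\dagger)$. By (1.4) and the subgradient inequality,
$$\Theta(x)\le\Theta(x^\dagger)+\langle\bar\xi,x-x^\dagger\rangle+R_FL^\nu\|x-\bar x\|^\nu,\qquad x\in U.$$
The right-hand side is continuous in $x$ and is less than $M_0$ at $x^\dagger$. Hence $\Theta<M_0$ on $U\cap B_{\rho_1}(x^\dagger)$ for some $\rho_1\in(0,\rho]$.

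Let $Q=\mathcal D(\Theta)\cap B_{\rho_1}(x^\dagger)$, and suppose that $\Theta(x)>M_0$ for some $x\in Q$. On the segment from $x^\dagger$ to $x$, the function $\Theta$ is finite, convex and lower semi-continuous, hence continuous. It would take the value $M_0$ at a point of $U\cap B_{\rho_1}(x^\dagger)$, which is impossible. So $Q\subset U$. Since $\Theta$ has a continuous affine minorant, it is bounded on $Q$.

*Step 2: $U$ contains a sphere of $x^\dagger+V$.* Let $h\in V$ with $\|h\|=\rho_1/2$, and put $w=x^\dagger+h$. Let $\bar w$ be the projection of $w$ onto $\overline{\mathcal D(\Theta)}$. Then $\|\bar w-x^\dagger\|\le\rho_1/2$, so $w_\lambda:=P_\lambda w\in Q$ for small $\lambda$. For $x\in Q$, (1.4) gives
$$0\le\Theta(x)-\Theta(w_\lambda)-\lambda^{-1}\langle w-w_\lambda,x-w_\lambda\rangle\le R_F(2L\rho_1)^\nu.$$
Multiplying by $\lambda$ and letting $\lambda\to0$, we find $\langle w-\bar w,x-\bar w\rangle=0$ for all $x\in Q$. Thus $w-\bar w$ is orthogonal to $Q-x^\dagger$, whose closed span is $V$ by convexity. But $w-\bar w\in V$. Hence $w=\bar w=\lim w_\lambda\in U$.

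*Step 3: conclusion.* By (3.2) and (4.4), every $h\in V$ with $\|h\|=\rho_1/2$ satisfies
$$\|Ah\|\ge(1-\eta)\Big(\frac{c_0\rho_1^2}{4R_F}\Big)^{1/\nu}.$$
So $A$ is bounded below on $V$, and (3.2) gives (4.3). Theorem 3.7(II) shows that the algorithm is well defined. Finally, $x^\delta\in B\cap\mathcal D(\Theta)$ and $\|F(x^\delta)-y\|\le(\tau+1)\delta$. □

The order $\delta$ is optimal unless $\mathcal D(\Theta)$ is a single point, because the Lipschitz bound on $F$ gives $\operatorname{err}(\delta,U)\ge\delta/(2L)$ for small $\delta$.

For the $L^2$–$L^1$ and $L^2$–TV penalties we have $V=\mathcal X$. With these penalties, (1.4) and the cone condition can hold together only if $F'(x^\dagger)$ has a bounded left inverse. Theorem 4.1 has no such restriction.

### 4.3. Rates in interpolation spaces and a converse result

We now describe profiles by the $K$-functional, an idea used for Tikhonov regularization in [15]. For linear methods in Hilbert spaces, rates are characterized by interpolation spaces in [1].

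**Assumption 4.4.** The operator $A$ is injective, and $\mathcal X_-$ is the completion of $\mathcal X$ under $\|h\|_-=\|Ah\|$. There are a Banach space $\mathcal X_+\subset\mathcal X$ and constants $b,p\ge1$, $\theta_0\in(0,1)$, $q_0\in[1,\infty]$ such that:

(a) with $\|\cdot\|_+=\infty$ outside $\mathcal X_+$,
$$b^{-1}(1+\|x-x_0\|_+)^p\le1+\Theta_0(x)\le b(1+\|x-x_0\|_+)^p,\qquad x\in B;$$

(b) $\mathcal X_+$ and $\mathcal X_{\theta_0,q_0}$ embed into $\mathcal X$ with norm at most $b$.

**Theorem 4.5.** *Let assumptions 3.1, 3.2 and 4.4 and (3.3) hold with $\gamma+2\eta<1$, and put $h^\dagger=x^\dagger-x_0$. There are $c_1,C>0$, depending only on $\gamma,\tau$ and the constants in these assumptions, with the following property. Suppose that either*

- *$H=0$ and $\|h^\dagger\|_{\theta_0,q_0}\le c_1$, or*
- *$H>0$, $\sigma_0:=\theta_0(1+1/\alpha)<1$ and $\|h^\dagger\|_{\sigma_0,\infty}\le c_1$.*

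*Then algorithm 1 is well defined and*
$$K(t,x^\delta-x^\dagger)\le C\min\{\delta,\ t+K(t,h^\dagger)\},\qquad t>0. \tag{4.5}$$
*Moreover, for $0<\theta<\sigma<1$ and $1\le q\le\infty$, the following hold as $\delta\to0$.*

*(i) If $h^\dagger\in\mathcal X_{\theta,q}$ and $q<\infty$, then $\|x^\delta-x^\dagger\|_{\theta,q}\to0$.*

*(ii) If $h^\dagger\in\mathcal X_{\sigma,\infty}$, then $\|x^\delta-x^\dagger\|_{\theta,q}=O(\delta^{1-\theta/\sigma})$, uniformly in the data. If $h^\dagger\in\mathcal X_+$, this holds with $\sigma=1$.*

*(iii) If $\|x^\delta-x^\dagger\|_{\theta,q}=O(\delta^{1-\theta/\sigma})$ for one family $(y^\delta)_{0<\delta\le\delta_0}$ satisfying (1.2), then $h^\dagger\in\mathcal X_{\sigma,\infty}$.*

**Proof.** *Step 1: preliminaries.* By assumption 4.4(b), $\|h^\dagger\|_-\le\max\{1,Lb\}K(1,h^\dagger)\le Cc_1$. If $H>0$, then $K(t,h^\dagger)\le Cc_1\min\{t^{\sigma_0},1\}$ with $\sigma_0>\theta_0$. So in both cases
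$$\|h^\dagger\|_-+\|h^\dagger\|_{\theta_0,q_0}\le\bar\varepsilon:=C_1c_1,$$
where $C_1$ is independent of $c_1$.

The function $k(t)=t+K(t,h^\dagger)$ is an increasing bijection of $(0,\infty)$, and $k(t)/t$ is nonincreasing. Hence $u(\varepsilon):=\varepsilon/k^{-1}(\varepsilon)\ge1$ is nonincreasing. For $\lambda\ge1$ we have
$$\|g-h^\dagger\|_-\le\lambda\varepsilon,\quad\|g\|_+\le\lambda u(\varepsilon)\quad\Longrightarrow\quad K(t,g-h^\dagger)\le2\lambda\min\{\varepsilon,k(t)\}. \tag{4.6}$$
Indeed, $K(t,g-h^\dagger)\le\lambda\varepsilon$ for all $t$. If $k(t)<\varepsilon$, then $tu(\varepsilon)\le k(t)$, and so $K(t,g-h^\dagger)\le K(t,h^\dagger)+t\|g\|_+\le2\lambda k(t)$.

Put $\Phi_{\theta,q}(\varepsilon)=\|t^{-\theta}\min\{\varepsilon,k(t)\}\|_{L^q(dt/t)}$. Since $\min\{\varepsilon,k(t)\}\le\min\{\varepsilon,t\}+\min\{\varepsilon,K(t,h^\dagger)\}$, integration gives
$$\Phi_{\theta,q}(\varepsilon)\le C\varepsilon^{1-\theta}+\|h^\dagger\|_{\theta,q},\qquad\Phi_{\theta,q}(\varepsilon)\le C\big(\varepsilon^{1-\theta}+\varepsilon^{1-\theta/\sigma}\|h^\dagger\|_{\sigma,\infty}^{\theta/\sigma}\big). \tag{4.7}$$
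In particular, $\Phi:=\Phi_{\theta_0,q_0}$ is uniformly small on $(0,\bar\varepsilon]$ when $c_1$ is small.

*Step 2: a profile.* Let $\varepsilon\le\bar\varepsilon$ and $t=k^{-1}(\varepsilon)$. Since $K(t,h^\dagger)<\varepsilon$, there is $g$ with $\|g-h^\dagger\|_-\le\varepsilon$ and $\|g\|_+\le u(\varepsilon)$. Put $z_\varepsilon=x_0+g$. By (4.6), $\|z_\varepsilon-x^\dagger\|\le2b\Phi(\varepsilon)\le\rho$ for small $c_1$, so $z_\varepsilon\in B$. For $\varepsilon>\bar\varepsilon$ take $z_\varepsilon=x_0$.

By assumption 4.4(a), $M(\varepsilon)=b(2u(\varepsilon))^p$ is a profile. The same assumption shows that, for $x\in B$ and $\lambda\ge1$,
$$\Theta_0(x)\le\lambda M(\varepsilon)\quad\Longrightarrow\quad\|x-x_0\|_+\le4\lambda b^2u(\varepsilon). \tag{4.8}$$

*Step 3: the direct statements.* By (4.6) and (4.8), $E(\varepsilon)\le C\Phi(\varepsilon)$. Thus $E\le c\rho$ on $(0,\bar\varepsilon]$ for small $c_1$. If $H>0$, then $1-\theta_0>1-\theta_0/\sigma_0=1/(1+\alpha)$, and (4.7) also gives
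$$E(\varepsilon)\le C\big(\bar\varepsilon^{\,\theta_0/\sigma_0-\theta_0}+c_1^{\theta_0/\sigma_0}\big)\,\varepsilon^{1/(1+\alpha)},\qquad\varepsilon\le\bar\varepsilon.$$
So (3.10) holds for small $c_1$, and theorem 3.7 applies. From (3.11) and (4.8) we obtain
$$\|x^\delta-x^\dagger\|_-\le C\delta,\qquad\|x^\delta-x_0\|_+\le Cu(\kappa\delta). \tag{4.9}$$
Now (4.6) gives (4.5), and hence $\|x^\delta-x^\dagger\|_{\theta,q}\le C\Phi_{\theta,q}(\delta)$. Statement (i) follows by dominated convergence. Statement (ii) follows from (4.7), or from $k(t)\le(1+\|h^\dagger\|_+)t$ if $h^\dagger\in\mathcal X_+$.

*Step 4: the converse.* For $t$ below a small $t_0$, take $\delta=k(t)/\kappa$. Then (4.9) gives $\|x^\delta-x_0\|_+\le Ck(t)/t$. For $0<\lambda<1$, the assumed rate yields
$$k(\lambda t)\le\lambda t+\lambda t\|x^\delta-x_0\|_++K(\lambda t,x^\delta-x^\dagger)\le C_2\lambda k(t)+C_3(\lambda t)^\theta k(t)^{1-\theta/\sigma},$$
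with $C_2,C_3$ independent of $\lambda$ and $t$. Fix $\lambda$ with $C_2\lambda^{1-\sigma}\le1/2$. The function $\psi(t)=k(t)/t^\sigma$ then satisfies
$$\psi(\lambda t)\le\tfrac12\psi(t)+C_3\lambda^{\theta-\sigma}\psi(t)^{1-\theta/\sigma}\le\tfrac34\psi(t)+C_4,\qquad t\le t_0.$$
Hence $\psi(\lambda^jt_0)$ is bounded in $j$. Since $k$ is increasing, $\psi$ is bounded on $(0,t_0]$. For $t\ge t_0$ we have $K(t,h^\dagger)\le\|h^\dagger\|_-$. Therefore $h^\dagger\in\mathcal X_{\sigma,\infty}$. □

## 5. Examples

### 5.1. Total variation with box constraints

Let $\mathcal X=L^2(\mathbb T^d)$ with $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $x_0$ be a constant function. For $\beta,\Lambda>0$ define
$$\Theta(x)=\frac1{2\beta}\|x\|^2+|x|_{TV}\quad\text{if }\|x-x_0\|_\infty\le\Lambda,\qquad\Theta(x)=\infty\quad\text{otherwise}.$$
We take $\xi_0=x_0/\beta$, so that $\Theta_0(x)=\|x-x_0\|^2/(2\beta)+|x|_{TV}$ on the box.

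Let $\omega_0$ be the least concave majorant of $l\mapsto\sup_{|v|\le l}\|x^\dagger(\cdot+v)-x^\dagger\|_{L^1}$, and put $\omega(l)=l+\omega_0(l)$. Then $\omega(0+)=0$, the quotient $\omega(l)/l\ge1$ is nonincreasing, and $\omega_0\le2\|x^\dagger-x_0\|$.

**Theorem 5.1.** *Let assumption 3.2 and (3.3) hold with $H=0$ and $\gamma+2\eta<1$. Suppose that, for some $a>0$, $b\ge1$ and $0<\Lambda'<\Lambda$,*
$$b^{-1}\|h\|_{H^{-a}}\le\|Ah\|\le b\|h\|_{H^{-a}}\quad(h\in\mathcal X),\qquad\|x^\dagger-x_0\|_\infty\le\Lambda'.$$
*There are $c_2,C>0$, depending only on $d,\beta,\Lambda$ and the constants in these hypotheses, with the following property. If $\|x^\dagger-x_0\|\le c_2$, then algorithm 1 is well defined, and for $\delta\le1$,*
$$\|x^\delta-x^\dagger\|\le C\omega(l_\delta)^{1/2},\qquad\text{where }\ l_\delta^a\,\omega(l_\delta)^{1/2}=\delta.$$
*In particular $x^\delta\to x^\dagger$ in $L^2$ without any smoothness assumption. If $\|x^\dagger(\cdot+v)-x^\dagger\|_{L^1}\le R|v|^s$ for all $v$, with $0<s\le1$, then*
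$$\|x^\delta-x^\dagger\|=O\big(\delta^{s/(2a+s)}\big). \tag{5.1}$$

**Proof.** Choose a real Schwartz function $\varphi$ with $\|\varphi\|_{L^1}\le\Lambda/\Lambda'$ whose Fourier transform has compact support and equals $1$ near the origin. For instance, take $\hat\varphi=f*g/\int f$ with smooth, even, compactly supported $0\le f\le g\le1$, where $f=1$ on the unit ball and $g=1$ near $\operatorname{supp}f$. Then $\|\varphi\|_{L^1}\le\|f\|_{L^2}\|g\|_{L^2}/\int f$, which tends to $1$ as $\operatorname{supp}g$ shrinks to the unit ball.

Let $\varphi_l=l^{-d}\varphi(\cdot/l)$ and $z=\varphi_l*x^\dagger$. Then $z$ lies in the box. Using $\int\varphi=1$, $\int\nabla\varphi=0$ and $\omega(|v|l)\le(1+|v|)\omega(l)$, we obtain
$$\|z-x^\dagger\|^2\le2\Lambda\|z-x^\dagger\|_{L^1}\le C\omega(l),\qquad\Theta_0(z)\le C\omega(l)/l.$$
The Fourier coefficients of $z-x^\dagger$ vanish at frequencies below a fixed multiple of $1/l$. Hence $\|A(z-x^\dagger)\|\le C_5l^a\omega(l)^{1/2}$ with some $C_5\ge1$.

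Define $l=l(\varepsilon)$ by $C_5l^a\omega(l)^{1/2}=\varepsilon$, and let $\bar\varepsilon=Lc_2\le1$. For $\varepsilon\le\bar\varepsilon$,
$$\omega(l)\le\bar\varepsilon^{\,2/(2a+1)}+2c_2, \tag{5.2}$$
so $z\in B$ if $c_2$ is small. Take $z_\varepsilon=z$ for $\varepsilon\le\bar\varepsilon$ and $z_\varepsilon=x_0$ otherwise. Then $M(\varepsilon)=C\omega(l)/l$ is a profile.

Let $\varepsilon\le1$, so that $l\le1$, and let $x$ be admissible in (3.9). Since $x$ lies in the box and $\hat\varphi$ has compact support,
$$\|x-\varphi_l*x\|^2\le Cl\,|x|_{TV}\le C\omega(l),$$
$$\|\varphi_l*(x-x^\dagger)\|\le Cl^{-a}\|x-x^\dagger\|_{H^{-a}}\le C\omega(l)^{1/2}.$$
With the bound on $\|z-x^\dagger\|$, this gives $E(\varepsilon)\le C\omega(l(\varepsilon))^{1/2}$. By (5.2), condition (I) holds for small $c_2$. The error bound follows from theorem 4.1, because $l(\kappa\delta)\le l_\delta$.

Under the Hölder condition, $\omega(l_\delta)\le(1+R)l_\delta^s$. Therefore $\omega(l_\delta)^{a/s+1/2}\le(1+R)^{a/s}\delta$, which is (5.1). □

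**Remark 5.2.** Suppose also that $\|F(x)-F(x_0)\|\le C\|x-x_0\|_{H^{-a}}$ on $B$. Then no method improves on (5.1) over the class defined by the bounds $\Lambda'$, $c_2$ and $R>0$.

To see this, fix an integer $j\ge a$ and a nonzero $\psi\in C_c^\infty(0,1)$. For small $l$ and $\zeta\in[0,1)^d$ put
$$h(\zeta)=\sum_{0\le i<\lfloor l^{s-1}\rfloor}\psi^{(j)}(\zeta_1/l-i).$$
Then $\|h\|\asymp l^{s/2}$ and $\|h(\cdot+v)-h\|_{L^1}\le C_\psi l^s\min\{1,|v|/l\}\le C_\psi|v|^s$. After multiplying $\psi$ by a small constant, $x_0+h$ lies in the class for all small $l$. Moreover $\|h\|_{H^{-j}}\le Cl^{j+s/2}$, and interpolation gives $\|h\|_{H^{-a}}\le Cl^{a+s/2}$. Thus $x_0$ and $x_0+h$ cannot be distinguished at a noise level $\delta\asymp l^{a+s/2}$, while their distance is of order $\delta^{s/(2a+s)}$.

### 5.2. Parameter identification problem

Let $d\le3$, let $x_0>0$ be constant, and let $f\in L^2(\mathbb T^d)$ be bounded below by a positive constant. Define $F(x)=u\in\mathcal Y=L^2(\mathbb T^d)$ by
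$$-\Delta u+xu=f.$$
We verify the hypotheses on $F$ in theorem 5.1. The argument for the cone condition is the usual one; compare [6].

Since $H^2\hookrightarrow L^\infty$, for small $\rho$ the operators $G(x)=(-\Delta+x)^{-1}$, $x\in B$, are isomorphisms $L^2\to H^2$ with uniform bounds. By symmetry they are also isomorphisms $H^{-2}\to L^2$. The maximum principle and the closeness of $F(x)$ to $F(x_0)$ in $H^2$ show that $F(x)$ is uniformly positive. Multiplication by $F(x)$ is therefore an isomorphism of the algebra $H^2$, and by duality of $H^{-2}$. From $F'(x)h=-G(x)(hF(x))$ we obtain
$$\|F'(x)h\|\asymp\|h\|_{H^{-2}}\qquad\text{uniformly for }x\in B.$$
Furthermore,
$$F(x)-F(\bar x)-F'(\bar x)(x-\bar x)=-G(\bar x)\big((x-\bar x)(F(x)-F(\bar x))\big).$$
Since $L^1\hookrightarrow H^{-2}$, (3.1) holds with $H=0$ and $\eta=O(\rho)$.

For any $0<\gamma<1$ and $\tau>1/\gamma$, theorem 5.1 and remark 5.2 thus apply with $a=2$ once $\rho$ is small. They give the optimal rate $\delta^{s/(4+s)}$. For example, let $d=2$ and let $x^\dagger-x_0$ be a small nonzero multiple of the indicator function of a Koch snowflake. Then $|x^\dagger|_{TV}=\infty$, and the rate holds with $s=2-\log4/\log3$.

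### 5.3. Autoconvolution

Let $\mathcal X=\mathcal Y=L^2(0,1)$ and $F(x)(\zeta)=(x*x)(\zeta)=\int_0^\zeta x(\zeta-v)x(v)\,dv$. Then (3.1) holds with $\eta=0$, $\alpha=1$ and $H=2$.

The cone condition fails on every ball around $x^\dagger$. Indeed, for $h_j(\zeta)=\epsilon\cos j\zeta$ we have $Ah_j\to0$, whereas
$$F(x^\dagger+h_j)-y-Ah_j=\tfrac12\epsilon^2\big(\zeta\cos j\zeta+j^{-1}\sin j\zeta\big)$$
does not tend to zero in norm. This contradicts (3.2) with $H=0$.

Take the second order TV penalty $\Theta(x)=\|x\|^2/(2\beta)+|x'|_{TV}$, with $x_0=1$ and $\xi_0=1/\beta$. Put $\|h\|_+=\|h\|+|h'|_{TV}$ and $Jh(\zeta)=\int_0^\zeta h$. Suppose $x^\dagger\in W^{1,1}$ and $|x^\dagger(0)-1|+\|(x^\dagger)'\|_{L^1}\le1/2$. Since $Ah=2x^\dagger(0)Jh+2(x^\dagger)'*Jh$, we have
$$\|Jh\|\le\|Ah\|\le3\|Jh\|.$$
The Gagliardo–Nirenberg inequality $\|g'\|\le C\|g\|^{3/5}(\|g\|+\|g'''\|_{L^1})^{2/5}$ extends by approximation to the case where $g'''$ is a measure. With $g=Jh$ it gives $\|h\|\le C\|h\|_-^{3/5}\|h\|_+^{2/5}$. So assumption 4.4 holds with $p=1$, $\theta_0=2/5$ and $q_0=1$, and $\sigma_0=4/5$.

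If $\|x^\dagger-1\|_{4/5,\infty}$ is small, theorem 4.5 gives the $L^2$ rate $O(\delta^{1/2})$. It improves to $O(\delta^{3/5})$ if also $\Theta(x^\dagger)<\infty$.

The first rate covers $x^\dagger=1+\epsilon\sqrt\zeta$ for small $\epsilon>0$, which has infinite penalty. To check this, replace $\sqrt\zeta$ on $(0,l)$ by the affine function with the same mean and the same value at $l$. The error in $\|\cdot\|_-$ is $O(l^2)$, and the new function has norm $O(l^{-1/2})$ in $\mathcal X_+$. Taking $t=l^{5/2}$ gives $K(t,\sqrt\zeta)=O(t^{4/5})$.
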